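# Exact Batch-Size Conditions for Sequential Sample Average Majorization–Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAM2 algorithm of Fort, Forbes and Nguyen minimizes, at iteration $t$, a surrogate estimated from $N_t$ fresh observations. Their convergence theorem requires unique surrogate minimizers, a summability condition on $N_t$, and a Sard-type condition on the objective. We remove the uniqueness assumption and replace summability by a condition that is necessary and sufficient. For nondecreasing batches, it is $N_t\ge ct^{1/(p-1)}$ under a moment of order $p>1$, and $N_t/\log t\to\infty$ under an exponential moment. We then show that no growth of the batches, however fast, can replace the Sard-type condition for continuous surrogates. For Hölder sampling noise it can be replaced, and we find the exact batch-size condition for every moment order $p>1$ and every growth exponent of the surrogates. Finally, if $N_t\to\infty$ arbitrarily slowly and only a first moment exists, an iterate selected from the trajectory converges almost surely to the set of fixed points.

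## 1 Introduction

Estimation and learning problems often ask for a minimizer of a function $\mathsf F$ that can only be evaluated through samples. A Majorization–Minimization (MM) algorithm repeatedly minimizes an upper bound on $\mathsf F$ that is tight at the current point (Lange, 2016). When this bound is an expectation, it can be estimated at iteration $t$ from a fresh batch of $N_t$ observations. The resulting method is the *Sequential Sample Average Majorization–Minimization* algorithm (`SAM2`) of Fort, Forbes & Nguyen (2024). This paper determines how fast $N_t$ has to grow.

**The convergence theorem for SAM2.** Theorem 9 of Fort et al. (2024) concerns continuous surrogates whose envelope has a moment of order $p>1$. It assumes that each population surrogate has exactly one minimizer and that

$$\sum_{t\ge1}N_t^{-\min(p-1,\,p/2)}<\infty. \tag{1}$$

It concludes that the objective values approach a connected component of $\mathsf F(\mathcal L^+)$, where $\mathcal L^+$ is the set of fixed points of the exact MM iteration. To conclude that the values converge and that the iterates approach $\mathcal L^+$, it also assumes that $\mathsf F(\mathcal L^+)$ has empty interior. We call this the *Sard condition*. It goes back to the analysis of Monte Carlo EM by Fort & Moulines (2003), and it is hard to check for nonsmooth objectives.

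**Stochastic algorithms.** Other analyses avoid the Sard condition by using more structure.

- Mairal (2013) and Razaviyayn et al. (2016) average strongly convex surrogates over time.
- Cui & Pang (2022) and Liu et al. (2022) add a proximal term, and the latter keep all past observations.
- Atenas et al. (2026) study a different algorithm, a proximal subgradient method, whose sample sizes may increase at any rate.

The results closest to ours use fresh batches and summable errors. Atchadé et al. (2017) require $\sum_tN_t^{-1}<\infty$ for convex proximal-gradient iterations. For difference-of-convex programs with square-integrable subgradients, Le Thi et al. (2021) require $\sum_tN_t^{-a}<\infty$. Here $a=1$ if only the linear term is sampled, and $a<1/2$ if a bounded Hölder term is sampled too. They allow discontinuous subgradient selections, which we do not. Buser et al. (2026) obtain stationarity with high probability for a Monte Carlo MM method with summable tolerances. All these conditions are sufficient ones.

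**Current work and contributions.** We leave the algorithm unchanged and prove the following.

1. The conclusions of Theorem 9 of Fort et al. (2024) hold without unique minimizers, under a condition strictly weaker than (1). This condition is necessary.
2. The Sard condition cannot be dropped from that theorem, for any sequence of batch sizes.
3. It can be dropped when the sampling noise is Hölder continuous, and we give the necessary and sufficient batch-size condition. For strongly convex surrogates with Lipschitz noise and $1<p<2$, dropping it requires no additional sampling.
4. With a first moment and no Sard condition, the time-averaged distance to $\mathcal L^+$ vanishes exactly when the time average of $1/N_t$ does.

The sufficiency in item 1 combines bracketing with classical results on complete convergence (Baum & Katz, 1965; Asmussen & Kurtz, 1980; Gut, 1985). Homem-de-Mello (2003) used such results for variable-sample methods. The main novelty is in items 2 and 3. Their lower bounds rest on a surrogate that converts every sampling error into a displacement in one fixed direction. It is well known that vanishing perturbations can travel along a set of equilibria (Benaïm, 1999). Our construction realizes this within `SAM2`, at a speed that matches the upper bounds.

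Section 2 sets out the assumptions and Section 3 states the results. Section 4 gives two examples. All proofs are in Section 5.

**Notations.** For $1\le p<\infty$, $\mathcal M_p$ is the class of real random variables with a finite $p$-th absolute moment. The class $\mathcal M_\infty$ consists of those $Y$ with $\mathbb E e^{a|Y|}<\infty$ for some $a>0$. We write $P\phi=\mathbb E\phi(X)$, $P_t\phi=N_t^{-1}\sum_{i\le N_t}\phi(X^{t,i})$ and $u^+=\max(u,0)$. Constants $C$ may change from line to line and never depend on $t$.

## 2 The SAM2 algorithm

Let $\mathbb T\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^{d'}$ be nonempty compact sets, and let $\mathsf F:\mathbb T\to\mathbb R$.

**H1.** The function $\mathsf G:\mathbb T\times\mathbb U\to\mathbb R$ satisfies $\mathsf F(\theta)\le\mathsf G(\theta;\upsilon)$ for all $\theta,\upsilon$. For each $\theta$, the set $\mathbb U[\theta]:=\{\upsilon:\mathsf G(\theta;\upsilon)=\mathsf F(\theta)\}$ is nonempty.

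**H2($p$).** $\mathsf G(\theta;\upsilon)=\mathbb E\,\mathsf g(\theta,X;\upsilon)$, where $\mathsf g$ is measurable in $x$ and continuous in $(\theta,\upsilon)$, and $\sup_{\theta,\upsilon}|\mathsf g(\theta,X;\upsilon)|\in\mathcal M_p$. The observations $X^{t,i}$, $t\ge1$, $i\le N_t$, are i.i.d. copies of $X$.

The batch sizes $N_t$ are deterministic positive integers. A *run* of `SAM2` is a sequence of random variables $(\theta^t,\upsilon^t)_{t\ge0}$ such that $\upsilon^t$ is independent of batch $t+1$ and

$$\upsilon^t\in\mathbb U[\theta^t],\qquad \theta^{t+1}\in\operatorname{Argmin}_{\theta\in\mathbb T}\;P_{t+1}\,\mathsf g(\theta,\cdot\,;\upsilon^t).$$

Define

$$\mathsf G_\star(\upsilon):=\min_{\mathbb T}\mathsf G(\cdot;\upsilon),\qquad \varepsilon_t:=\mathsf G(\theta^t;\upsilon^{t-1})-\mathsf G_\star(\upsilon^{t-1}),$$

$$\mathcal L^+:=\{\theta\in\mathbb T:\ \theta\text{ minimizes }\mathsf G(\cdot;\upsilon)\text{ for some }\upsilon\in\mathbb U[\theta]\}.$$

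When minimizers are unique, $\mathcal L^+$ is the limiting set of Fort et al. (2024).

Part of our results use a further assumption, indexed by $\beta\in[1,\infty)$. Let $\xi:=\mathsf g-\mathsf G$ be the sampling noise. Let $\tau(\upsilon)$ be the lexicographically smallest minimizer of $\mathsf G(\cdot;\upsilon)$, which is a Borel function of $\upsilon$.

**H3($p,\beta$).** There exist $\alpha\in(0,1]$ and a measurable $L\ge1$ with $L(X)\in\mathcal M_p$ such that, for all $\theta,\theta',x,\upsilon$,

$$|\xi(\theta,x;\upsilon)-\xi(\theta',x;\upsilon)|\le L(x)\|\theta-\theta'\|^\alpha .$$

If $\beta>1$, there also exists $\mu>0$ such that, for all $\theta,\upsilon$,

$$\mathsf G(\theta;\upsilon)-\mathsf G_\star(\upsilon)\ge\mu\|\theta-\tau(\upsilon)\|^\kappa,\qquad \kappa:=\alpha\beta/(\beta-1).$$

Thus $\beta=1$ asks only for Hölder noise and allows several minimizers. Lipschitz noise with quadratic growth gives $\beta=2$. No convexity is required.

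## 3 Asymptotic convergence analysis of SAM2

For $k\ge0$, let $n_k\in\mathbb N\cup\{\infty\}$ be the number of indices $t$ with $2^k\le N_t<2^{k+1}$. We consider three conditions on the batch sizes, none of which assumes monotonicity.

**B0.** $T^{-1}\sum_{t\le T}N_t^{-1}\to0$.

**B1($p$).** If $p<\infty$, then $\sup_k2^{-k(p-1)}n_k<\infty$. If $p=\infty$, then $\sum_te^{-aN_t}<\infty$ for every $a>0$.

**B2($p,\beta$).** B1($p$) holds, and in addition:

- (a) if $p\ge2$, then $\sum_tN_t^{-\beta/2}<\infty$;
- (b) if $\beta<p<2$, then $\sum_k\big(2^{-k\beta(p-1)/p}\,n_k\big)^{p/(p-\beta)}<\infty$;
- (c) if $\beta=p<2$, then $\sup_{x\ge1}\sum_{t:\,x\le N_t\le x^2}N_t^{1-p}<\infty$;
- (d) if $p<\min(\beta,2)$, nothing more is required.

The strongest conclusion we consider is

$$\mathsf F(\theta^t)\text{ has a limit }\mathsf F^\star,\quad\text{and}\quad \operatorname{dist}\big(\theta^t,\{\theta\in\mathcal L^+:\mathsf F(\theta)=\mathsf F^\star\}\big)\to0. \tag{C}$$

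**Theorem 1.** *Let $p\in[1,\infty]$ and assume H1 and H2($p$). For every run, the following hold with probability one.*

*(i) Under B0, $T^{-1}\sum_{t\le T}\operatorname{dist}(\theta^t,\mathcal L^+)\to0$.*

*(ii) Under B1($p$), $\varepsilon_t\to0$ and $[\liminf_t\mathsf F(\theta^t),\limsup_t\mathsf F(\theta^t)]\subset\mathsf F(\mathcal L^+)$. If $\mathsf F(\mathcal L^+)$ has empty interior, then (C) holds.*

*(iii) If $p>1$, and H3($p,\beta$) and B2($p,\beta$) hold, then (C) holds.*

Condition (1) gives $\sum_k2^{-k(p-1)}n_k<\infty$, hence B1($p$). Part (ii) therefore contains Theorem 9 of Fort et al. (2024). It also admits $N_t=t$ when $p=2$, and $N_t=\lceil t^{1/3}\rceil$ when $p=4$, both of which violate (1).

None of the three batch-size conditions can be weakened.

**Theorem 2.** *Fix $p\in[1,\infty]$, $\beta\in[1,\infty)$ and a sequence $(N_t)$. In each case below, there is a problem satisfying H1 and H2($p$), in which every $\mathsf G(\cdot;\upsilon)$ has a unique minimizer, and a run with the stated behaviour almost surely.*

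*(i) If B0 fails, then $\limsup_TT^{-1}\sum_{t\le T}\operatorname{dist}(\theta^t,\mathcal L^+)>0$.*

*(ii) If B1($p$) fails, then $\mathcal L^+$ is a singleton and $\limsup_t\mathsf F(\theta^t)\notin\mathsf F(\mathcal L^+)$.*

*(iii) If $p>1$ and B2($p,\beta$) fails, then the problem satisfies H3($p,\beta$) and $(\theta^t)$ has a limit point outside $\mathcal L^+$.*

*(iv) For any $(N_t)$, the function $\mathsf g$ is bounded, $\mathsf F(\theta^t)$ does not converge, and $(\theta^t)$ has a limit point outside $\mathcal L^+$.*

For nondecreasing $(N_t)$, the two theorems give the following table (see Section 5.6). Each condition is necessary and sufficient for the conclusion to hold for all problems and runs in the class.

| Conclusion | Class (with H1, H2) | Exact condition |
|---|---|---|
| Theorem 1(i) | $p\ge1$ | $N_t\to\infty$ |
| Theorem 1(ii) | $1<p<\infty$ | $\inf_tN_t/t^{1/(p-1)}>0$ |
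| Theorem 1(ii) | $p=\infty$ | $N_t/\log t\to\infty$ |
| (C) | any $p$ | no sequence suffices |
| (C) | H3, $p\ge2$ | B1($p$) and $\sum_tN_t^{-\beta/2}<\infty$ |
| (C) | H3, $\beta<p<2$ | $\sum_t(tN_t^{1-p})^{\beta/(p-\beta)}<\infty$ |
| (C) | H3, $1<\beta=p<2$ | B2($p,p$) |
| (C) | H3, $1<p<\min(\beta,2)$ | $\inf_tN_t/t^{1/(p-1)}>0$ |

Theorem 1(i) also yields a convergent estimator, at no cost in observations. Fix a half-open cube $Q_0\supset\mathbb T$. Given $\theta^1,\dots,\theta^T$, let $Q_{j+1}$ be the one among the $2^d$ dyadic subcubes of $Q_j$ that contains the most iterates. Iterates are counted with multiplicity and ties are broken by a fixed rule. Exactly one point $\hat\theta^T$ of the trajectory lies in every $Q_j$.

**Corollary 3.** *Under H1, H2(1) and B0, $\operatorname{dist}(\hat\theta^T,\mathcal L^+)\to0$ almost surely.*

## 4 SAM2 examples

Both surrogates below are taken from Fort et al. (2024).

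### 4.1 Proximal gradient without convexity

Let $\mathbb T$ be convex and $\mathsf F=\mathsf F_s+\mathsf F_c$, where $\mathsf F_c:\mathbb R^d\to\mathbb R$ is convex and $\nabla\mathsf F_s$ is $K$-Lipschitz. Suppose that $\nabla\mathsf F_s(\theta)=\mathbb E\,\mathsf h(\theta,X)$, with $\mathsf h$ continuous in $\theta$ and $\sup_{\mathbb T}\|\mathsf h(\cdot,X)\|\in\mathcal M_p$. For $\vartheta\in\mathbb T$ and $\gamma$ in a compact subinterval of $(0,1/K)$, set

$$\mathsf g(\theta,x;(\vartheta,\gamma))=\mathsf F_s(\vartheta)+\langle\mathsf h(\vartheta,x),\theta-\vartheta\rangle+\frac{\|\theta-\vartheta\|^2}{2\gamma}+\mathsf F_c(\theta).$$

The noise is affine in $\theta$ and $\mathsf G$ is uniformly strongly convex, so H3($p,2$) holds. Since $\gamma<1/K$, the surrogate is tight only at $\vartheta$, and $\mathcal L^+$ is the set of stationary points of $\mathsf F$ on $\mathbb T$.

Theorem 1(iii) gives (C) with no convexity of $\mathsf F_s$ and no Sard condition. It requires $\sum_tN_t^{-1}<\infty$ if $p\ge2$, and only $N_t\ge ct^{1/(p-1)}$ if $1<p<2$.

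### 4.2 Quantile regression

Let $X=(W,Y)\in\mathbb R^d\times\mathbb R$ and $\rho_q(u)=(q-1_{u<0})u$. The objective is $\mathsf F(\theta)=\mathbb E[\rho_q(Y-\langle\theta,W\rangle)-\rho_q(Y)]$. With $\mathbb U=\mathbb T$, take

$$\mathsf g(\theta,(w,y);\upsilon)=\frac1d\sum_{j=1}^d\rho_q\big(y-\langle\upsilon,w\rangle-d\,w_j(\theta_j-\upsilon_j)\big)-\rho_q(y).$$

Minimizers need not be unique. For $d=1$, $W=1$, $q=1/2$ and $Y$ uniform on $\{-1,1\}$, $\mathsf G(\cdot;\upsilon)$ is constant on $[-1,1]$.

Since $\rho_q$ is convex and 1-Lipschitz, H1, H2($p$) and H3($p,1$) hold whenever $\|W\|\in\mathcal M_p$, for any law of $Y$. With Gaussian covariates, Theorem 1(ii) therefore needs only $N_t/\log t\to\infty$. With square-integrable covariates, $\sum_tN_t^{-1/2}<\infty$ gives (C).

## 5 Proofs and technical results

### 5.1 A deterministic lemma

**Lemma 4.** *Assume H1 and H2(1). The set $\mathcal L^+$ is compact and contains the minimizers of $\mathsf F$. Along every path of a run:*

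*(a) if $T^{-1}\sum_{t\le T}\varepsilon_t\to0$, then $T^{-1}\sum_{t\le T}\operatorname{dist}(\theta^t,\mathcal L^+)\to0$;*

*(b) if $\varepsilon_t\to0$, then $[\liminf\mathsf F(\theta^t),\limsup\mathsf F(\theta^t)]\subset\mathsf F(\mathcal L^+)$, and (C) holds whenever this interval is a point;*

*(c) if $\sum_t\varepsilon_t<\infty$, then (C) holds.*

*Proof.* By dominated convergence, $\mathsf G$ is continuous. By compactness, so are $\mathsf G_\star$ and $\mathsf F=\min_\upsilon\mathsf G(\cdot;\upsilon)$. Hence $\mathbb V:=\{(\theta,\upsilon):\upsilon\in\mathbb U[\theta]\}$ is compact, and $\Delta(\theta,\upsilon):=\mathsf F(\theta)-\mathsf G_\star(\upsilon)$ is continuous and nonnegative on $\mathbb V$. The set $\mathcal L^+$ is the projection of the zero set of $\Delta$ in $\mathbb V$, so it is compact. It contains the minimizers of $\mathsf F$ because $\mathsf G_\star\ge\min\mathsf F$.

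By compactness again, for each $\delta>0$ there is $C_\delta$ such that

$$\operatorname{dist}(\theta,\mathcal L^+)\le\delta+C_\delta\,\Delta(\theta,\upsilon)\quad\text{on }\mathbb V. \tag{2}$$

Write $\Delta_t=\Delta(\theta^t,\upsilon^t)$ and $\mathsf F_t=\mathsf F(\theta^t)$. Since $\mathsf F_{t+1}\le\mathsf G(\theta^{t+1};\upsilon^t)$,

$$\mathsf F_{t+1}\le\mathsf F_t-\Delta_t+\varepsilon_{t+1}. \tag{3}$$

(a) Summing (3) gives $T^{-1}\sum_{t\le T}\Delta_t\to0$. Now apply (2).

(b) If $\mathsf F_t$ converges, (3) gives $\Delta_t\to0$. By (2), all limit points of $(\theta^t)$ are in $\mathcal L^+$, and (C) follows.

Otherwise, take $c$ strictly between the lower and upper limits. There are infinitely many $t$ with $\mathsf F_t\le c<\mathsf F_{t+1}$. For these $t$, (3) gives $\Delta_t\le\varepsilon_{t+1}$ and $0\le c-\mathsf F_t\le\varepsilon_{t+1}$. Any limit point of the corresponding $\theta^t$ thus lies in $\mathcal L^+$ and has value $c$. The endpoints of the interval belong to $\mathsf F(\mathcal L^+)$ because that set is closed.

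(c) By (3), $\mathsf F_t+\sum_{s>t}\varepsilon_s$ is nonincreasing, and it is bounded below. So $\mathsf F_t$ converges and (b) applies. □

### 5.2 Proof of Theorem 1(i)–(ii) and Corollary 3

Let $e_t:=\sup_{\theta,\upsilon}|P_t\mathsf g(\theta,\cdot\,;\upsilon)-\mathsf G(\theta;\upsilon)|$. The $e_t$ are independent, and

$$\varepsilon_t\le2\min(e_t,\sup|\mathsf G|).$$

Fix $\delta>0$. By dominated convergence and compactness, $\mathbb T\times\mathbb U$ is covered by finitely many relatively open balls $B$ with $\mathbb E[\sup_B\mathsf g-\inf_B\mathsf g]\le\delta$. Let $\phi_1,\dots,\phi_J$ list the functions $\sup_B\mathsf g$ and $\inf_B\mathsf g$. Then $\phi_j(X)\in\mathcal M_p$ and

$$e_t\le\delta+\max_{j\le J}|(P_t-P)\phi_j|. \tag{4}$$

**Item (i).** By (4) and the law of large numbers in $L^1$, $\mathbb Ee_t$ is a bounded function of $N_t$ that vanishes as $N_t\to\infty$. Hence for each $\delta>0$ there is $C_\delta$ with $\mathbb Ee_t\le\delta+C_\delta/N_t$. Under B0, $T^{-1}\sum_{t\le T}\mathbb Ee_t\to0$. The strong law for uniformly bounded independent variables gives $T^{-1}\sum_{t\le T}\varepsilon_t\to0$ almost surely. Lemma 4(a) concludes.

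**Item (ii).** Let $S_n$ be the partial sums of i.i.d. centered variables in $\mathcal M_p$. We claim that

$$\sum_t\mathbb P(|S_{N_t}|>4\delta N_t)<\infty\quad\text{for all }\delta>0. \tag{5}$$

For $p=\infty$, Chernoff's inequality bounds the terms by $2e^{-aN_t}$ for some $a>0$.

For $1\le p<\infty$, the Baum–Katz theorem (Baum & Katz, 1965; Gut, 2013, Chapter 6) states that

$$\sum_nn^{p-2}\,\mathbb P\Big(\max_{j\le n}|S_j|>\delta n\Big)<\infty .$$

If $2^k\le N<2^{k+1}\le n<2^{k+2}$, then $|S_N|>4\delta N$ implies $\max_{j\le n}|S_j|>\delta n$. Also, B1($p$) gives $n_k\le C\sum_{2^{k+1}\le n<2^{k+2}}n^{p-2}$. Summing over $k$ proves (5).

By (4), (5) and the Borel–Cantelli lemma, $e_t\to0$ almost surely. Lemma 4(b) concludes. □

**Proof of Corollary 3.** The cube $Q_j$ contains at least $2^{-jd}T$ of the first $T$ iterates. Therefore

$$\operatorname{dist}(\hat\theta^T,\mathcal L^+)\le2^{-j}\operatorname{Diam}(Q_0)+\frac{2^{jd}}T\sum_{t\le T}\operatorname{dist}(\theta^t,\mathcal L^+).$$

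Let $T\to\infty$, then $j\to\infty$. □

### 5.3 Proof of Theorem 1(iii)

Write $L$ for $L(X)$, let $L_i$ be i.i.d. copies of it, and set

$$V_N:=\frac1N\Big(\sum_{i\le N}L_i^2\,1_{L_i\le N}\Big)^{1/2}.$$

The next two lemmas give $\sum_t\mathbb E\varepsilon_t<\infty$, and Lemma 4(c) then proves the result. The first uses symmetrization with an offset, as in Liang et al. (2015), followed by the usual peeling argument.

**Lemma 5.** *Under H2($p$) and H3($p,\beta$), $\mathbb E\varepsilon_t\le C\big(\mathbb EV_{N_t}^\beta+\mathbb E[L1_{L>N_t}]\big)$.*

*Proof.* Condition on $\upsilon^{t-1}=\upsilon$, which leaves the law of batch $t$ unchanged. No constant below depends on $\upsilon$. Put $N=N_t$, $\tau=\tau(\upsilon)$ and

$$D_\theta(x):=\xi(\tau,x;\upsilon)-\xi(\theta,x;\upsilon).$$

Let $\pi(\theta)=\mu\|\theta-\tau\|^\kappa$ if $\beta>1$, and $\pi=0$ if $\beta=1$. Minimality of $\theta^t$ gives $\varepsilon_t\le P_tD_{\theta^t}$, and H3 gives $\varepsilon_t\ge\pi(\theta^t)$. Since $PD_\theta=0$,

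$$\varepsilon_t=2\varepsilon_t-\varepsilon_t\le\sup_\theta\{2(P_t-P)D_\theta-\pi(\theta)\}.$$

Split $D_\theta=D'_\theta+D''_\theta$, with $D'_\theta=D_\theta1_{L\le N}$. The second part satisfies

$$\mathbb E\sup_\theta|(P_t-P)D''_\theta|\le2\operatorname{Diam}(\mathbb T)^\alpha\,\mathbb E[L1_{L>N}].$$

The functional $f\mapsto\sup_\theta\{2f(\theta)-\pi(\theta)\}$ is convex. Introducing an independent copy of the batch and independent uniform signs $\epsilon_i$, we get

$$\mathbb E\sup_\theta\{2(P_t-P)D'_\theta-\pi(\theta)\}\le\mathbb E\sup_\theta\{4W_\theta-\pi(\theta)\},\qquad W_\theta:=\frac1N\sum_{i\le N}\epsilon_iD'_\theta(X^{t,i}).$$

Now condition on the batch, and let $V$ be the corresponding value of $V_N$. We may assume $V>0$, since otherwise $W=0$. We have $W_\tau=0$, and $W$ is sub-Gaussian for the metric $V\|\theta-\theta'\|^\alpha$. Set $Z(r):=\sup_{\|\theta-\tau\|\le r}|W_\theta|$.

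Dudley's inequality (van der Vaart & Wellner, 2023, Section 2.2) bounds the $L^m$ norm of $Z(r)$ by a constant times the entropy integral of the index set. The covering numbers at radius $u$ are at most $(1+Cr(V/u)^{1/\alpha})^d$. Hence, for each $m\ge1$,

$$(\mathbb E_\epsilon Z(r)^m)^{1/m}\le C_m\,Vr^\alpha. \tag{6}$$

If $\beta=1$, taking $r=\operatorname{Diam}(\mathbb T)$ finishes the proof.

If $\beta>1$, set $r_0=V^{\beta/\kappa}$, so that $Vr_0^\alpha=r_0^\kappa=V^\beta$. Splitting $\mathbb T$ into dyadic shells around $\tau$ gives

$$\sup_\theta\{4W_\theta-\pi(\theta)\}\le4Z(r_0)+\sum_{j\ge1}\big(4Z(2^jr_0)-\mu2^{(j-1)\kappa}V^\beta\big)^+.$$

Use $(u-v)^+\le u^{\beta+1}/v^\beta$ and (6) with $m=\beta+1$. The $j$-th term then has expectation at most

$$C\,2^{j(\alpha(\beta+1)-\kappa\beta)}V^\beta=C\,2^{-j(\kappa-\alpha)}V^\beta.$$

Since $\kappa>\alpha$, the total is at most $CV^\beta$. □

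Case (b) of the next proof uses a quantile decomposition, in the spirit of Hechner & Heinkel (2010) and Li et al. (2010).

**Lemma 6.** *If $p>1$, $L\in\mathcal M_p$ and B2($p,\beta$) holds, then $\sum_t\big(\mathbb EV_{N_t}^\beta+\mathbb E[L1_{L>N_t}]\big)<\infty$.*

*Proof.* If $p=\infty$, replace it by $\max(2,\beta)$. Condition B1 holds for this value, because $n_k\le C2^{k\beta/2}$ and $\beta/2\le\max(2,\beta)-1$. So assume $p<\infty$.

By B1($p$), for $x\ge1$ and $a>p-1$,

$$\#\{t:N_t<x\}\le Cx^{p-1},\qquad\sum_{t:\,N_t\ge x}N_t^{-a}\le C_a\,x^{p-1-a}. \tag{7}$$

The first bound gives $\sum_t\mathbb E[L1_{L>N_t}]\le C\,\mathbb EL^p$. Put $J_N:=N^{1-\beta}\mathbb E[L^\beta1_{L\le N}]$. If $\beta>p$, the second bound gives $\sum_tJ_{N_t}\le C\,\mathbb EL^p$.

For $\beta\le2$, Jensen's inequality and the subadditivity of $u\mapsto u^{\beta/2}$ give

$$\mathbb EV_N^\beta\le\min\{(\mathbb EV_N^2)^{\beta/2},J_N\}. \tag{8}$$

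For $\beta>2$ we use the inequality of Rosenthal (1970). For independent $Y_i\ge0$ and $q\ge1$, it reads $\mathbb E(\sum Y_i)^q\le C_q\{(\sum\mathbb EY_i)^q+\sum\mathbb EY_i^q\}$. With $q=\beta/2$,

$$\mathbb EV_N^\beta\le C\{(\mathbb EV_N^2)^{\beta/2}+J_N\}. \tag{9}$$

*Case (a): $p\ge2$.* Here $\mathbb EV_N^2\le\mathbb EL^2/N$. If $2<\beta\le p$, also $J_N\le CN^{-\beta/2}$. The claim follows from (8) and (9).

*Case (d): $p<\min(\beta,2)$.* For $\beta\le2$, use (8). In particular $\sum_t\mathbb EV_{N_t}^2<\infty$, so (9) covers $\beta>2$.

*Case (c): $\beta=p<2$.* Fix $0<\eta<1/p-1/2$. Treating the indices with $L_i\le N^\eta$ separately gives

$$\mathbb EV_N^p\le N^{-p(1/2-\eta)}+N^{1-p}\,\mathbb E[L^p1_{N^\eta<L\le N}].$$

The first term is summable along $(N_t)$ by (7), because $p(1/2-\eta)>p-1$. The second sums to

$$\mathbb E\Big[L^p\sum_{t:\,L\le N_t<L^{1/\eta}}N_t^{1-p}\Big].$$

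Every interval $[x,x^{1/\eta}]$ with $x\ge1$ is covered by $\lceil\log_2(1/\eta)\rceil$ intervals of the form $[y,y^2]$. The inner sum is therefore bounded by a constant.

*Case (b): $\beta<p<2$.* Let $x_0=0$ and $x_j=\inf\{x:\mathbb P(L>x)\le2^{-j}\}$ for $j\ge1$. Integrating the quantile function gives $\sum_j2^{-j}x_j^p\le2\,\mathbb EL^p$. Hence $a_j:=(2^{-j}x_j^p)^{\beta/p}$ defines a sequence in $\ell^{p/\beta}$.

Let $K_j$ be the number of $i\le N$ with $x_{j-1}<L_i\le x_j$. Then

$$\mathbb EK_j\le2^{1-j}N,\qquad V_N^\beta\le N^{-\beta}\sum_jx_j^\beta K_j^{\beta/2}\quad\text{a.s.}$$

As $K_j$ is an integer, $\mathbb EK_j^{\beta/2}\le\min\{\mathbb EK_j,(\mathbb EK_j)^{\beta/2}\}$. For $2^k\le N<2^{k+1}$, this yields

$$\mathbb EV_N^\beta\le C\,2^{-k\beta(p-1)/p}\sum_{j\ge1}a_j\,c_{k-j},\qquad c_i:=2^{-i\beta/p}\min(2^i,2^{i\beta/2}).$$

Since $\beta/2<\beta/p<1$, we have $c\in\ell^1(\mathbb Z)$. Young's inequality gives $a*c\in\ell^{p/\beta}$. The conjugate exponent of $p/\beta$ is $p/(p-\beta)$. By Hölder's inequality and B2(b),

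$$\sum_t\mathbb EV_{N_t}^\beta\le C\sum_k2^{-k\beta(p-1)/p}\,n_k\,(a*c)_k<\infty.\qquad\square$$

### 5.4 Proof of Theorem 2(i)–(ii)

For real $X$, write $\bar X_t$ for the mean of batch $t$. If $X$ is symmetric, Lévy's inequality states that $\mathbb P(\max_i|X^{t,i}|\ge u)\le2\,\mathbb P(N_t|\bar X_t|\ge u)$ (Ledoux & Talagrand, 1991, Chapter 2). Since $1-e^{-v}\ge\min(1,v)/2$, it follows that

$$\mathbb P(\bar X_t\ge u/N_t)\ge\tfrac18\min\{1,N_t\,\mathbb P(|X|\ge u)\},\qquad u\ge0. \tag{10}$$

Take $\mathbb T=[-1,1]$, $\mathbb U$ a singleton, $X\in\mathcal M_p$ centered, $\kappa>1$, and

$$\mathsf g(\theta,x)=|\theta|^\kappa/\kappa-x\theta. \tag{11}$$

Then $\mathsf F=\mathsf G=|\theta|^\kappa/\kappa$ and $\mathcal L^+=\{0\}$. The iterates are $\theta^t=\operatorname{sign}(\bar X_t)\min(1,|\bar X_t|)^{1/(\kappa-1)}$, and they are independent.

**Item (i).** Let $\kappa=2$ and let $X$ be a uniform sign. Then $\mathbb E|\theta^t|\ge\mathbb E\bar X_t^2=1/N_t$. The strong law for bounded independent variables gives the claim.

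**Item (ii).** By the second Borel–Cantelli lemma, it suffices to find $X$ and $c>0$ with $\sum_t\mathbb P(\bar X_t\ge c)=\infty$.

If $p=\infty$, choose $a>0$ with $\sum_te^{-aN_t}=\infty$. Let $X+e^{-a}$ be Bernoulli with mean $e^{-a}$. Then $\mathbb P(\bar X_t=1-e^{-a})=e^{-aN_t}$, as required.

If $p<\infty$, choose for each $i\ge1$ an index $k_i$ with $n_{k_i}\ge4^i2^{k_i(p-1)}$. Let $X$ be symmetric, with $|X|$ putting mass $2^{-i-k_ip}$ at $2^{k_i+1}$ for each $i$ and the rest at $0$. Then $\mathbb E|X|^p=2^p$. For $2^{k_i}\le N_t<2^{k_i+1}$, (10) gives

$$\mathbb P(\bar X_t\ge1)\ge2^{-i-3}\,2^{-k_i(p-1)}.$$

Thus $\sum_t\mathbb P(\bar X_t\ge1)\ge2^{i-3}$ for every $i$. □

### 5.5 Proof of Theorem 2(iii)–(iv)

We build a problem on a torus. The objective depends only on the first coordinate, and it increases along an arc of fixed points. Any movement of the second coordinate pushes the first one forward.

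Let $\mathbb S=\mathbb R/2\mathbb Z$, with its quotient metric $\mathsf d\le1$. We identify $\mathbb S$ with a circle in $\mathbb R^2$, on which $\mathsf d$ is equivalent to the Euclidean distance.

Let $\Lambda\subset[0,1]$ be compact. Let $h(r,x;\lambda)$ be measurable in $x$ and continuous in $(r,\lambda)\in[0,1]\times\Lambda$, with $\sup_{r,\lambda}|h(r,X;\lambda)|\in\mathcal M_p$. Assume that $R(r;\lambda):=\mathbb Eh(r,X;\lambda)$ satisfies

$$R(0;\lambda)=0,\qquad0<R(r;\lambda)\le1/12\quad\text{for }r>0.$$

Fix a deterministic sequence $\lambda_t\in\Lambda$. Let $r_t$ be the smallest minimizer of $r\mapsto P_th(r,\cdot\,;\lambda_t)$, and put $z_t:=R(r_t;\lambda_t)$.

**Proposition 7.** *If $\sum_t\mathbb Ez_t=\infty$, there is a problem on $\mathbb T=\mathbb S^2$ satisfying H1 and H2($p$), with unique surrogate minimizers, and a run with the following property. Almost surely, $\mathsf F(\theta^t)$ does not converge and $(\theta^t)$ has a limit point outside $\mathcal L^+$.*

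*If $h=R-cxr$ for a constant $c$, with $X\in\mathcal M_p$ real and centered, the problem satisfies H3($p,1$). If moreover $R\ge c'r^\kappa$ with $c'>0$ and $\kappa>1$, it satisfies H3($p,\kappa/(\kappa-1)$).*

*Proof.* **Step 1: a surrogate on the circle.** Let $I\subset\mathbb S$ be the arc $[0,1]$, and set

$$\Phi(s)=\mathsf d(s,0),\qquad b(s)=\tfrac12\mathsf d(s,I)\in[0,\tfrac14],\qquad\sigma(s)=s+b(s).$$

For $s\in[1,2]$ we have $\Phi(s)=2-s$ and $\sigma(s)\in[s,2]$. Hence $\Phi(\sigma(s))=\Phi(s)-b(s)$ for every $s\in\mathbb S$. Define

$$A(s';s):=\Phi(\sigma(s))+\mathsf d(s',\sigma(s))+\tfrac12\mathsf d(s',s),\qquad\Psi(s):=\Phi(s)-\tfrac12b(s).$$

Then $A(s;s)=\Phi(s)$ and $A(\sigma(s);s)=\Psi(s)$. Because $\Phi$ is 1-Lipschitz, and by the triangle inequality,

$$A(s';s)\ge\Phi(s')+\tfrac12\mathsf d(s',s),\qquad A(s';s)\ge\Psi(s)+\tfrac12\mathsf d(s',\sigma(s)). \tag{12}$$

The function $\Psi$ is $5/4$-Lipschitz, and $\sigma$ is $3/2$-Lipschitz.

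**Step 2: the problem.** Let $\mathbb U=\mathbb S^2\times\Lambda$. For $\theta=(s',y')$ and $\upsilon=(s,y,\lambda)$, write $r=\mathsf d(y',y)$ and $z=R(r;\lambda)$. Define

$$\mathsf F(\theta)=\Phi(s'),\qquad\mathsf g(\theta,x;\upsilon)=A(s';s+z)+\Psi(s)-\Psi(s+z)+2h(r,x;\lambda).$$

H2($p$) holds, and $\mathsf G$ is given by the same formula with $2z$ in place of $2h$. The first inequality in (12) gives

$$\mathsf G(\theta;\upsilon)-\mathsf F(\theta)\ge\tfrac12\mathsf d(s',s+z)+\tfrac34z .$$

Also $\mathsf G(\theta;\upsilon)=\mathsf F(\theta)$ when $\theta=(s,y)$. So H1 holds, with $\mathbb U[\theta]=\{\theta\}\times\Lambda$.

The second inequality in (12) gives

$$\mathsf G(\theta;\upsilon)-\Psi(s)\ge\tfrac12\mathsf d(s',\sigma(s+z))+2z\ge\tfrac12\mathsf d(s',\sigma(s))+z. \tag{13}$$

Both sides vanish at $\theta=(\sigma(s),y)$, which is therefore the unique minimizer. Consequently $\mathcal L^+=I\times\mathbb S$.

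If $h=R-cxr$, then $\xi=-2cxr$ is Lipschitz in $\theta$ with constant $C|x|$. If also $R\ge c'r^\kappa$, then (13) and $\mathsf d\le1$ give the growth condition with exponent $\kappa$.

**Step 3: the run.** Write $\theta^t=(s^t,y^t)$ and choose $\upsilon^{t-1}=(\theta^{t-1},\lambda_t)$. For fixed $y'$, the sample surrogate is minimized at $s'=\sigma(s^{t-1}+z)$. Its value there is $\Psi(s^{t-1})+2P_th(r,\cdot\,;\lambda_t)$. Hence

$$y^t=y^{t-1}+r_t,\qquad s^t=\sigma(s^{t-1}+z_t)$$

defines a run. At step $t$, the first coordinate advances by an amount in $[z_t,1/3]$.

The $z_t$ are independent, nonnegative and uniformly bounded, so $\sum_t\mathbb Ez_t=\infty$ implies $\sum_tz_t=\infty$ almost surely. Thus $s^t$ visits every closed arc of length $1/3$ infinitely often. The arcs $[0,1/3]$ and $[2/3,1]$ show that $\mathsf F(\theta^t)$ does not converge. The arc $[4/3,5/3]$ gives a limit point outside $\mathcal L^+$. □

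It remains to choose the noise.

**Lemma 8.** *Suppose that $p>1$, that B1($p$) holds and that B2($p,\beta$) fails. Then there is a symmetric $X\in\mathcal M_p$ with*

$$\sum_t\mathbb E\big[\min(1,\bar X_t^+)^\beta\big]=\infty. \tag{14}$$

*Outside case (c), and in particular if $\beta=1$, there are also numbers $\lambda_t\in[0,1]$ with*

$$\lambda_t\to0,\qquad\sum_t\lambda_t^\beta=\infty,\qquad\mathbb P(\bar X_t\ge2\lambda_t)\ge1/16. \tag{15}$$

*Proof.* Note that (15) implies (14), and that B1($p$) implies $N_t\to\infty$. Case (d) cannot occur.

*Case (a).* Let $X$ be a uniform sign and $\lambda_t=N_t^{-1/2}/4$. Since $\mathbb E\bar X_t^4\le3N_t^{-2}$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\bar X_t\ge2\lambda_t)\ge3/32$.

*Case (b).* By the converse of Hölder's inequality, there are $b_k\in[0,1]$ with

$$\sum_kb_k^p<\infty,\qquad\sum_kn_k\,b_k^\beta\,2^{-k\beta(p-1)/p}=\infty.$$

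Let $X$ be symmetric, with $|X|$ putting mass $2^{-k-1}$ at $4b_k2^{k/p}$ for each $k\ge0$. Then $X\in\mathcal M_p$. For $2^k\le N_t<2^{k+1}$, set $\lambda_t=b_k2^{-k(p-1)/p}$. Applying (10) with $u=4b_k2^{k/p}\ge2\lambda_tN_t$ proves (15).

*Case (c).* Every interval $[x,x^2]$ with $x\ge1$ is covered by $\lceil\log_p2\rceil$ intervals of the form $[y,y^p]$. So for each $i\ge1$ there is $y_i\ge1$ with

$$\sum_{t:\,y_i\le N_t\le y_i^p}N_t^{1-p}\ge4^i .$$

Let $X$ be symmetric, with $|X|$ putting mass $2^{-i}y_i^{-p}$ at $y_i$ for each $i$ and the rest at $0$. Then $\mathbb E|X|^p=1$. For $y_i\le N_t\le y_i^p$, (10) gives

$$\mathbb E\big[\min(1,\bar X_t^+)^p\big]\ge(y_i/N_t)^p\,\mathbb P(\bar X_t\ge y_i/N_t)\ge2^{-i-3}N_t^{1-p}.$$

The series (14) is therefore at least $2^{i-3}$ for every $i$. □

**Item (iii).** Set $\kappa=\beta/(\beta-1)$ if $\beta>1$, and $\kappa=2$ if $\beta=1$. If B1($p$) fails, the problem (11) satisfies H3($p,\beta$), and Section 5.4 gives the claim. Otherwise, take $X$ from Lemma 8.

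Suppose first that $\beta>1$. Take $\Lambda=\{0\}$ and $h=(r^\kappa/\kappa-xr)/12$. Then

$$r_t=\min(1,\bar X_t^+)^{1/(\kappa-1)},\qquad z_t=\min(1,\bar X_t^+)^\beta/(12\kappa).$$

By (14), Proposition 7 applies.

Suppose now that $\beta=1$, and take $\lambda_t$ from (15). Since $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, we can choose $1=u_1>u_2>\cdots\to0$ such that

$$\sum_{t:\,u_{j+1}<\lambda_t\le u_j}\lambda_t\ge1\quad\text{for every }j.$$

Let $w$ be an increasing homeomorphism of $[0,1]$ with $w(u_j)=1/j$. Then $\sum_t\lambda_tw(\lambda_t)=\infty$. Take $\Lambda=[0,1]$ and

$$h(r,x;\lambda)=\frac1{24}\Big(\lambda r+\int_0^rw^{-1}(v)\,dv-xr\Big).$$

On the event $\{\bar X_t\ge2\lambda_t\}$, the batch average of $h$ is strictly decreasing on $[0,w(\lambda_t)]$. There $r_t\ge w(\lambda_t)$, and so $z_t\ge\lambda_tw(\lambda_t)/24$. By (15), $\sum_t\mathbb Ez_t=\infty$, and Proposition 7 applies.

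**Item (iv).** Let $X=(X_j)_{j\ge1}$ be a sequence of independent uniform signs. Take $\Lambda=\{0\}\cup\{1/t:t\ge1\}$ and $\lambda_t=1/t$. For each $t$, choose $2^{N_t}$ continuous functions $\varphi_{t,j}:[0,1]\to[0,1]$, each with maximum $1$, whose supports are disjoint and contained in $[1/(2t),1/t]$. Define

$$h(r,x;0)=\frac r{12},\qquad h(r,x;1/t)=\frac1{12}\Big(r-\frac2t\sum_{j\le2^{N_t}}x_j\varphi_{t,j}(r)\Big).$$

This function is bounded and has mean $r/12$. It is continuous in $(r,\lambda)$, because $|h(r,x;1/t)-r/12|\le1/(6t)$.

With probability $1-(1-2^{-N_t})^{2^{N_t}}\ge1-e^{-1}$, some coordinate $j\le2^{N_t}$ equals $1$ in every observation of batch $t$. On this event, the batch average of $h$ is negative at a maximizer of $\varphi_{t,j}$. It is nonnegative on $[0,1/(2t)]$, so $r_t\ge1/(2t)$. Thus $\mathbb Ez_t\ge(1-e^{-1})/(24t)$, and Proposition 7 applies. □

### 5.6 Nondecreasing batch sizes

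Let $(N_t)$ be nondecreasing. Then B0 is equivalent to $N_t\to\infty$.

For $1<p<\infty$, B1($p$) is equivalent to $\#\{t:N_t\le x\}\le Cx^{p-1}$ for all $x\ge1$. This in turn means that $t\le CN_t^{p-1}$ for all $t$.

Under B1($\infty$), monotonicity gives $te^{-aN_t}\to0$ for every $a>0$, so $N_t/\log t\to\infty$. The converse is immediate.

In case (b), put $q=p/(p-\beta)$, $\delta=\beta(p-1)/p$ and $m_k=n_0+\dots+n_k$, with $m_{-1}=0$. The series condition implies B1($p$), since $\delta\le p-1$. By Young's inequality, $\sum_k(2^{-k\delta}n_k)^q$ is finite if and only if $\sum_k(2^{-k\delta}m_k)^q$ is. Summation by parts shows that the latter series is comparable to

$$\sum_k2^{-k\delta q}(m_k^q-m_{k-1}^q)\asymp\sum_tt^{q-1}N_t^{-\delta q}=\sum_t(tN_t^{1-p})^{\beta/(p-\beta)}.$$

This justifies the table in Section 3.

## 6 Conclusion

We have found the exact batch-size requirements for three forms of almost-sure convergence of `SAM2`: convergence in time average, convergence under the Sard condition, and convergence without it. Uniqueness of the surrogate minimizers is not needed for the first two, nor for the third when $\beta=1$.

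The necessity statements concern whole classes of problems, and a particular problem may converge with smaller batches. The examples for Theorem 2(iv), and for Theorem 2(iii) with $\beta=1$, use a prescribed schedule of a tuning parameter inside $\upsilon^t$, as `SAM2` permits. We have not determined the thresholds when such schedules are excluded. Noncompact parameter sets and dependent observations are also left open.

## References

Asmussen, S. & Kurtz, T. G. (1980). Necessary and sufficient conditions for complete convergence in the law of large numbers. *Annals of Probability*, 8, 176–182.

Atchadé, Y. F., Fort, G., & Moulines, E. (2017). On perturbed proximal gradient algorithms. *Journal of Machine Learning Research*, 18(10), 1–33.

Atenas, F., Jofré, A., Pérez-Aros, P., & Torregrosa-Belén, D. (2026). A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition. arXiv:2608.05460.

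Baum, L. E. & Katz, M. (1965). Convergence rates in the law of large numbers. *Transactions of the American Mathematical Society*, 120, 108–123.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII* (pp. 1–68). Springer.

Buser, E., Chung, J., Díaz, H., & Saibaba, A. K. (2026). A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620.

Cui, Y. & Pang, J.-S. (2022). *Modern Nonconvex Nondifferentiable Optimization*. SIAM.

Fort, G., Forbes, F., & Nguyen, H. D. (2024). Sequential sample average majorization–minimization. hal-04607609. Theorem numbers refer to the version of June 10, 2024.

Fort, G. & Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Annals of Statistics*, 31, 1220–1259.

Gut, A. (1985). On complete convergence in the law of large numbers for subsequences. *Annals of Probability*, 13, 1286–1291.

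Gut, A. (2013). *Probability: A Graduate Course*, 2nd edition. Springer.

Hechner, F. & Heinkel, B. (2010). The Marcinkiewicz–Zygmund LLN in Banach spaces: a generalized martingale approach. *Journal of Theoretical Probability*, 23, 509–522.

Homem-de-Mello, T. (2003). Variable-sample methods for stochastic optimization. *ACM Transactions on Modeling and Computer Simulation*, 13, 108–133.

Lange, K. (2016). *MM Optimization Algorithms*. SIAM.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Le Thi, H. A., Luu, H. P. H., & Pham Dinh, T. (2021). Online stochastic DCA with applications to principal component analysis. arXiv:2108.02300.

Li, D., Qi, Y., & Rosalsky, A. (2010). A refinement of the Kolmogorov–Marcinkiewicz–Zygmund strong law of large numbers. arXiv:1008.4341.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

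Liu, J., Cui, Y., & Pang, J.-S. (2022). Solving nonsmooth and nonconvex compound stochastic programs with applications to risk measure minimization. *Mathematics of Operations Research*, 47, 3051–3083.

Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. In *Advances in Neural Information Processing Systems* (pp. 2283–2291).

Razaviyayn, M., Sanjabi, M., & Luo, Z.-Q. (2016). A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks. *Mathematical Programming*, 157, 515–545.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 273–303.

van der Vaart, A. W. & Wellner, J. A. (2023). *Weak Convergence and Empirical Processes*, 2nd edition. Springer.
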